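\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{system}{System}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Square-Root Dwell Times from Control Lyapunov Functions for Reach-While-Stay Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control Lyapunov function (CLF) with decrease margin $\epsilon$ is known to yield a switching controller that enforces a reach-while-stay property with a dwell time of order $\epsilon$. We show that the same CLF yields a dwell time of order $\sqrt{\min(\epsilon,\gamma)}$, where $\gamma>0$ is the gap in CLF value between the winning region and the boundary of the safe set. The controller is time-triggered, stores a finite sequence of modes, and tolerates measurement errors of the same order. It reaches the goal itself if the goal is a smooth domain in the interior of the safe set, and a neighborhood of that same order otherwise. For a fixed number $k\ge2$ of modes, fixed derivative bounds and small $\epsilon$, we prove that the best dwell time a CLF can guarantee has order $\epsilon+\sqrt{\min(\epsilon,\gamma)}$. When $\gamma\ge\epsilon$, the error tolerance and the number of switches also have optimal order. If moreover $k\epsilon$ is small, the dependence on $k$ is optimal up to a factor $\sqrt{\log(1/\epsilon)}$.
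\end{abstract}

\section{Introduction}

This paper asks how slowly a controller may switch while still enforcing a \emph{reach-while-stay} (RWS) property of a switched polynomial system. Such a property requires every trace from a region $W$ to enter a goal $G$ without first leaving a safe set $S$. Ravanbakhsh and Sankaranarayanan~\cite{RS} certify it by a control Lyapunov function (CLF) $V$: at each state of $S\setminus G$, some mode decreases $V$ faster than a \emph{margin} $\epsilon$. Their main theorem turns a CLF into a controller whose minimum dwell time is proportional to $\epsilon$. Margins tend to be small. They shrink with the goal, and the benchmarks of~\cite{RS} use values down to $10^{-4}$.

Our approach replaces $\epsilon$ by $\sqrt\epsilon$ without changing the CLF. No controller that keeps $V$ decreasing can do this in general, so we let $V$ rise temporarily. The difficulty is to keep the rise small at all times. Holding a mode for a time $\tau$ may add an amount of order $\tau^2$ to $V$, and there are $1/\tau$ such steps per unit of time. We order the modes so that these contributions do not accumulate.

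The construction has two parts. A minimax argument gives a single mixture of modes that decreases $V$ at all relevant states of a ball whose radius is of order $\tau$. We then replace the mixtures by pulses of length $\tau$, and time each pulse so that it costs no more than the share of the mixture that it replaces.

Our contributions are the following, with orders stated for fixed derivative bounds and, in (A)--(C), a fixed number $k$ of modes. (A) We obtain a closed-form dwell time of order $\sqrt{\min(\epsilon,\gamma)}$, where $\gamma$ is the room that $V$ has between $W$ and $\partial S$. The region $W$ and the long-run rate of decrease are those of~\cite{RS}. Smooth goals in the interior of $S$ are reached exactly, and other goals up to a distance of order $\tau$. (B) The same controller tolerates measurement errors of order $\sqrt{\min(\epsilon,\gamma)}$. (C) A planar example shows that the larger of our dwell time and that of~\cite{RS} has optimal order. For $\gamma\ge\epsilon$, so do our error tolerance and our number of switches. (D) For $\gamma\ge\epsilon$ and small $k\epsilon$, we determine the dependence on $k$ up to a factor $\sqrt{\log(1/\epsilon)}$.

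\subsection{Related Work}

\paragraph{Certificates}
The framework of~\cite{RS} was extended to asymptotic stability~\cite{RScdc}, disturbances~\cite{RSrob}, other RWS certificates~\cite{RSclass} and learning from demonstrations~\cite{RSlearn}. Those papers enlarge the class of certificates or speed up the search for one. We take the certificate as given and improve the controller. We know of no earlier guarantee, for general CLFs of nonlinear switched systems, that is better than linear in the margin.

\paragraph{Sampled Feedback}
Clarke et al.~\cite{CLSS} built sample-and-hold controllers from CLFs, and Ledyaev and Sontag~\cite{LS} related smooth CLFs to robustness against measurement errors. Bounds on sampling and inter-event times appear in~\cite{OBS,PM}. These constructions obtain a decrease over each holding interval. For switched affine systems, Cinto et al.~\cite{CVHP} enforce a dwell time and bound the transient increase that it causes. Our estimate rests on cancellation between different holding intervals.

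\paragraph{Rounding}
Sum-up rounding~\cite{SBD} converts a mixture of modes into a switching signal with an error of first order in the step. It has been used in predictive control~\cite{CL,MK}. Pietrus and Veliov~\cite{PV,Vel} studied higher-order approximation of reachable sets under structural conditions. Symmetric switching patterns have second order~\cite{Strang}, but give short pulses to modes of small weight. An estimate at the final time, of whatever order, would not suffice here. We need a second-order bound at every instant, with one switching sequence serving a whole ball of initial states.

\paragraph{Borrowed Tools}
Following a simulated state is the method of control with a guide~\cite{KS}. Our windows are those of proportionate-fair scheduling~\cite{BCPV}. The change of variables in the proof of Lemma~\ref{lem:track} is a form of Goh's transformation~\cite{Goh}. We also use the minimax theorem, countermonotone coupling and an inequality of Pinelis~\cite{Pin}. Our examples adapt the classical chattering problem with cost $\int y^2$.

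\section{Preliminaries}

Norms are Euclidean norms and the induced operator norms. We write $\B_r(x)$ for a closed ball and $\B_r=\B_r(0)$.

\paragraph{System Model}
A plant has modes $Q=\{1,\dots,k\}$, and follows $\dot x=f_q(x)$ in mode $q$, where $f_q$ is a polynomial vector field on $\R^n$. A trace has \emph{dwell time} $\tau$ if consecutive switches are at least $\tau$ apart. A \emph{mixture} is a probability vector on $Q$.

\begin{definition}[Time-Triggered Controller]
A controller with period $\tau$ receives a measurement of the state at times $0,\tau,2\tau,\dots$ From the measurements received so far, it selects the mode for the next period.
\end{definition}

Its traces have dwell time $\tau$. A \emph{word} is a finite sequence of modes, each held for one period.

\paragraph{Specification}
The sets $S$ and $G$ are compact, and $S\not\subseteq G$. The closed loop satisfies RWS w.r.t.\ $(W,G,S)$ if every trace from $W$ reaches $G$ and lies in $S$ until then.

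\begin{problem}
Given a CLF with region $W$, enforce RWS w.r.t.\ $(W,G,S)$ with as long a dwell time as possible.
\end{problem}

\section{Dwell Times for Switched Systems}

\subsection{Control Lyapunov Function}

Write $\dot V_q=\langle\nabla V,f_q\rangle$.

\begin{definition}[Margin and Gap]
A polynomial $V$ is a CLF at level $\beta$, with margin $\epsilon>0$ and gap $\gamma>0$, if
\begin{equation}\label{eq:clf}
\begin{aligned}
V&>\beta+\gamma &&\text{on }\partial S\setminus G,\\
\min\nolimits_q\dot V_q&<-\epsilon &&\text{on }S\setminus G.
\end{aligned}
\end{equation}
Its region is $W=\{x\in S: V(x)\le\beta\}$.
\end{definition}

In~\cite{RS} the first condition reads $V>\beta$. If $G$ does not meet $\partial S$, compactness then provides a positive gap. The further condition there, that $V<\beta$ on the initial states outside $G$, only places those states in $W$.

Fix $\ell,M,\Lambda>0$ such that on $S+\B_\ell$, for all $q$,
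\begin{equation}\label{eq:bounds}
\begin{aligned}
\|f_q\|&\le M, & \|Df_q\|&\le M/\ell,\\
\|\nabla V\|&\le\Lambda, & \|\nabla^2V\|&\le\Lambda/\ell,\\
\|\nabla\dot V_q\|&\le\Lambda M/\ell, & \|\nabla^2\dot V_q\|&\le\Lambda M/\ell^2.
\end{aligned}
\end{equation}
Such $M$ and $\Lambda$ exist for every $\ell$. Given $\lambda>1$, the controller of~\cite{RS} enforces RWS, decreases $V$ at rate at least $\epsilon/\lambda$, and has dwell time
\begin{equation}\label{eq:old}
\frac{\ell}{M}\cdot\frac{(\lambda-1)\epsilon}{\lambda\Lambda M}.
\end{equation}

\subsection{Main Result}

Call $G$ \emph{round} if it is a compact domain with $C^1$ boundary, $G\subseteq int(S)$, and each point of $\partial G$ lies in a ball of radius $\ell$ contained in $G$. Every compact $C^2$ domain in $int(S)$ is round for small $\ell$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Assume \eqref{eq:clf} and \eqref{eq:bounds}, and let $\lambda>1$. Let $\tau>0$ and an integer $m\ge1$ satisfy
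\begin{gather}
\eta:=mM\tau\le\frac{\ell}{14}
\sqrt{\min\Big\{\frac{(\lambda-1)\epsilon}{\lambda\Lambda M},\ \frac{\gamma}{\Lambda\ell}\Big\}},\label{eq:tau}\\
m\ge\min\Big\{k,\ C_0\sqrt{k\log\tfrac{\ell}{M\tau}}\Big\}.\label{eq:m}
\end{gather}
Put $G^*=G$ if $G$ is round, and $G^*=G+\B_{8\eta}$ otherwise. Then there is a controller with period $\tau$ such that, for all measurement errors of norm at most $\eta$:
\begin{enumerate}
\item The closed loop satisfies RWS w.r.t.\ $(W,G^*,S)$.
\item Every trace from $W$ satisfies, until it reaches $G^*$,
\begin{equation}\label{eq:decay}
V(x(t))\le V(x(0))-\frac{\epsilon}{\lambda}\,t+\frac{28\Lambda\eta^2}{\ell}.
\end{equation}
\end{enumerate}
\end{theorem}

The choice $m=k$ is always allowed, and equality in \eqref{eq:tau} then gives a closed form for the dwell time. The dimension and the degrees enter only through \eqref{eq:bounds}. By \eqref{eq:decay}, $G^*$ is reached in time $O(1/\epsilon)$. For $\gamma\ge\epsilon$ this takes $O(\epsilon^{-3/2})$ switches, whereas \eqref{eq:old} gives $O(\epsilon^{-2})$.

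\paragraph{Memoryless Controller}
With exact measurements, item 1 needs no memory. At each sampling time, apply the first mode of a shortest word that leads to $G^*$ within $S$. Such a word exists on $W$ by the theorem, and the shortest length drops at every period.

\paragraph{Shrinking Goals}
Fix a plant with $V>\beta$ on $\partial S$ and $\min_q\dot V_q(x)\le-c\|x\|^d$ on $S$, where $c>0$ and $d\ge2$. The goal $\B_r$ has margin $cr^d$. For small $\tau$, the theorem therefore steers $W$ into a ball of radius $O(\tau^{2/d})$. The radius obtained from \eqref{eq:old} is $O(\tau^{1/d})$.

\section{Synthesizing the Switching Sequence}\label{sec:syn}

Measure lengths in units of $\ell$, time in units of $\ell/M$, and $V$ in units of $\Lambda\ell$. Then $\ell=M=\Lambda=1$ and $\eta=m\tau$. Since $S\setminus G\neq\emptyset$, we have $\epsilon<1$ and so $\eta\le1/14$. Put $g_q=\dot V_q+\epsilon/\lambda$. By \eqref{eq:tau},
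\begin{equation}\label{eq:norm}
\min\nolimits_q g_q<-196\eta^2\ \text{ on }S\setminus G,\qquad \gamma\ge196\eta^2.
\end{equation}
The controller works in \emph{cycles}. In each cycle it reads one measurement, computes a word, and applies that word.

\subsection{Following a Guide}

For $\xi\in\R^n$ let
\[
K(\xi)=\{x\in (S\setminus G^*)\cap\B_{4\eta}(\xi): V(x)\le\beta+28\eta^2\}.
\]

\begin{lemma}\label{lem:mix}
If $K(\xi)\ne\emptyset$, there is a mixture $\alpha$, supported on the modes with $g_q(\xi)\le4\eta$, such that
\[
\textstyle\sum_q\alpha_qg_q(x)\le-160\eta^2\quad\text{for all }x\in K(\xi).
\]
\end{lemma}

The \emph{guide} $\xi(t)$ is a simulated state that starts at the measurement. Divide $[0,1/5]$ into steps of length at most $\eta$. At the start of each step:
\begin{enumerate}
\item If $K(\xi)=\emptyset$, stop.
\item Otherwise, if $g_q(\xi)\le-11\eta$ for some $q$, stop and call one such $q$ the \emph{fast mode}.
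\item Otherwise, take $\alpha$ from Lemma~\ref{lem:mix} and follow $\dot\xi=\sum_q\alpha_qf_q(\xi)$ for this step.
\end{enumerate}
Let $T\le1/5$ be the final guide time. The guide moves at most $\eta$ in a step, so
\begin{equation}\label{eq:small}
-12\eta\le g_q(\xi(t))\le5\eta\quad\text{whenever }\alpha_q(t)>0.
\end{equation}

\subsection{From Mixtures to Words}

Let $\sigma_q(t)=\int_0^t\alpha_q$. The \emph{windows} of mode $q$ are the nonempty intervals
\[
\{t\in(0,T):(j-1)\tau<\sigma_q(t)<j\tau\},\qquad j\ge1.
\]
A window is \emph{complete} if $j\tau\le\sigma_q(T)$. A \emph{schedule} chooses one \emph{firing time} in each complete window and at most one in each incomplete window. All firing times are distinct, and $\alpha_q>0$ at those of mode $q$.

The word of the cycle lists the modes in order of firing. If there is a fast mode, $8m$ copies of it are appended. The word can be empty only if the plant is already in $G^*$, as the proof will show.

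\paragraph{Joint Run}
To compare the plant with the guide, we move them in turns along a parameter $s$. The plant waits while the guide advances to the next firing time. The guide then waits while the plant runs the fired mode for time $\tau$. The run ends at guide time $T$. The waiting is only bookkeeping, since the real plant executes the word without pauses.

Let $u_q(s)$ be $1$ while the plant runs mode $q$, and $0$ otherwise. Set $\alpha(s)=0$ while the guide waits. Primes denote $d/ds$. Define
\[
e_q(s)=\int_0^s(u_q-\alpha_q).
\]
Then $|e_q|\le\tau$ and $\sum_q|e_q'|=1$. Define also
\begin{gather*}
\textstyle E=\sum_qe_qf_q(\xi),\qquad F=\sum_qe_q\nabla g_q(\xi),\\
Z(s)=\int_0^s\sum\nolimits_q\big(g_q(\xi)+\langle\nabla g_q(\xi),E\rangle\big)e_q'.
\end{gather*}
None of these quantities depends on the true state.

\begin{definition}[Balanced Schedule]
A schedule is balanced if, over the whole joint run:
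\begin{itemize}
\item[(B1)] $|\sum_qe_q|$, $\|E\|$ and $\|F\|$ are at most $\eta$;
\item[(B2)] $\int\|\sum_qe_q\,(f_q(\xi))'\|$ and $\int\|\sum_qe_q\,(\nabla g_q(\xi))'\|$ are at most $\eta/5$;
\item[(B3)] $Z\le22\eta^2$.
\end{itemize}
\end{definition}

\paragraph{Choosing Firing Times}
Put $A_{pq}=\langle f_p(\xi),\nabla g_q(\xi)\rangle$ and
\[
\psi_q=g_q(\xi)+\sum\nolimits_{p<q}(A_{pq}-A_{qp})e_p.
\]
As a function of guide time, $\psi_q$ is determined by the guide and the firing times of the modes $p<q$. We treat the modes in increasing order. In each complete window $J$ of $q$, we fire at an unused time $t$ with $\alpha_q(t)>0$ and
\begin{equation}\label{eq:rule}
\tau\psi_q(t)\le\int_J\psi_q\alpha_q.
\end{equation}
Such times have positive measure, because $\int_J\alpha_q=\tau$. We do not fire in incomplete windows.

\begin{lemma}\label{lem:bal}
If $m\ge k$, rule \eqref{eq:rule} gives a balanced schedule. A balanced schedule exists whenever \eqref{eq:m} holds.
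\end{lemma}

\begin{lemma}\label{lem:track}
Let the schedule be balanced, $x(0)\in S$ and $\|x(0)-\xi(0)\|\le\eta$. Throughout the joint run, $\|x-\xi\|\le3\eta$ and
\[
R(s):=\int_0^s\sum\nolimits_qg_q(x)\,e_q'\le28\eta^2.
\]
\end{lemma}

Thus replacing mixtures by pulses costs at most $28\eta^2$ at any point of a cycle. A full run of the guide gains at least $32\eta^2$, and so does the fast mode. This is the reason for Theorem~\ref{thm:main}. All proofs are in the appendix.

\subsection{Complexity and Limitations}

For $m=k$, a cycle needs $O(1/\eta)$ mixtures and $O(1/\tau)$ one-dimensional searches. Finding a mixture is a convex problem. If $\B_{4\eta}(\xi)\subseteq S\setminus G$, it suffices to minimize
\[
\textstyle\sum_q\alpha_qg_q(\xi)+4\eta\,\big\|\sum_q\alpha_q\nabla g_q(\xi)\big\|
\]
over mixtures of the modes with $g_q(\xi)\le4\eta$.

We assume an exact plant model, as in~\cite{RS}, and have not optimized constants. For $m=k$ and $\gamma\ge\epsilon$, our dwell time exceeds \eqref{eq:old} once $(1-1/\lambda)\epsilon<(14k)^{-2}$, in the units of this section.

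\section{Lower Bounds and Discussion}

In both systems below the state is $x=(y,z)$, and
\[
V=\tfrac12\|x\|^2,\quad\beta=2,\quad G=\B_1,\quad S=\{V\le2+2\gamma\},
\]
with $0<\gamma\le1$ and $0<\epsilon\le10^{-4}$. Thus $W=\B_2$ and $S\subseteq int(\B_3)$. In every mode, the scalar $z$ obeys
\begin{equation}\label{eq:z}
\dot z=z\big(\|y\|^2/64-\epsilon\big).
\end{equation}

\begin{system}\label{sys:two}
Here $y\in\R$, and the two modes are $\dot y=y\pm4$.
\end{system}

\begin{system}\label{sys:many}
Here $k\ge2$, $y\in\R^k$ and $\sum_iy_i=0$. In mode $q$, $\dot y_i=-y_i-1/k$ for $i\ne q$, and $\dot y_q=-y_q+1-1/k$.
\end{system}

On $S$, System~\ref{sys:two} has $\min_q\dot V_q\le-|y|/2-\epsilon z^2$. System~\ref{sys:many} has $\dot V_q\le y_q-\|y\|^2/2-\epsilon z^2$ and $\min_qy_q\le0$. In both, $\min_q\dot V_q\le-\epsilon\|x\|^2$, so $V$ has margin $\epsilon$ and gap $\gamma$. With $\ell=1$ the goal is round, and \eqref{eq:bounds} holds with $M$ and $\Lambda$ independent of $\epsilon$, $\gamma$ and $k$.

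\begin{theorem}\label{thm:low}
In System~\ref{sys:two}, let a trace with dwell time $\tau$ go from $(0,2)$ to $G$ within $S$. Then:
\begin{enumerate}
\item It has at least $\epsilon^{-3/2}/41-1$ switches, and $\tau\le56\sqrt\epsilon$.
\item $\tau\le4\sqrt\gamma+64\epsilon$. If $V$ never exceeds its initial value, then $\tau\le64\epsilon$.
\end{enumerate}
Moreover, no time-triggered controller, of any period, enforces RWS w.r.t.\ $(W,G,S)$ against all measurement errors of norm at most $352\sqrt\epsilon$.
\end{theorem}

Modes can be repeated, so the example applies to each $k\ge2$. Together with Theorem~\ref{thm:main} and \eqref{eq:old}, it shows that for fixed $k$ and fixed bounds the best dwell time guaranteed by a CLF has order
\[
\epsilon+\sqrt{\min(\epsilon,\gamma)}.
\]
In particular, the gap and the last term of \eqref{eq:decay} are both needed to go beyond \eqref{eq:old}.

\begin{theorem}\label{thm:modes}
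In System~\ref{sys:many} with $k\epsilon\le10^{-3}$, a trace from $(0,2)$ to $G$ with dwell time $\tau$ has $\tau\le90\sqrt{\epsilon/k}$.
\end{theorem}

For $\gamma\ge\epsilon$ and $k\epsilon\le10^{-3}$, the second option in \eqref{eq:m} gives a dwell time of order $\sqrt{\epsilon/(k\log(1/\epsilon))}$, which matches this up to the logarithm.

\section{Conclusion}

A CLF with a positive gap supports a dwell time of order $\sqrt{\min(\epsilon,\gamma)}$. For round goals and a fixed number of modes, this and the bound of~\cite{RS} together give the optimal order. We leave open whether the logarithm in \eqref{eq:m} can be removed.

\appendices
\section{Proofs}

The first four proofs use the units of Section~\ref{sec:syn}.

\paragraph{Proof of Lemma~\ref{lem:mix}}
Put $\rho=4\eta$, and let $P$ be the convex hull of $K(\xi)$. Take a convex combination $z=\sum_i\theta_ix_i$ of points of $K(\xi)$. Then
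\begin{equation}\label{eq:var}
\textstyle\sum_i\theta_i\|x_i-z\|^2\le\sum_i\theta_i\|x_i-\xi\|^2\le\rho^2.
\end{equation}
Expanding $V$ at $z$ and averaging over the $x_i$ gives $V(z)\le\beta+28\eta^2+\rho^2/2$. All points used in this proof lie within $2\rho+\rho^2<1$ of $S$, so \eqref{eq:bounds} applies.

We first find $\hat z\notin G$ with $\|\hat z-z\|\le\rho^2$. If $G$ is not round, then $\B_\rho(\xi)$ contains a point outside $G+\B_{2\rho}$. Hence it misses $G$, and we take $\hat z=z$.

If $G$ is round, only the case $z\in int(G)$ needs an argument. Let $b\in\partial G$ be nearest to $z$, at distance $d$. By \eqref{eq:var}, $d\le\rho<1$. Take $\B_1(o)\subseteq G$ containing $b$. Both $z$ and $o$ lie on the inner normal at $b$, so $\|z-o\|=1-d$. As $x_i\notin G$,
\[
\textstyle 1<\sum_i\theta_i\|x_i-o\|^2\le(1-d)^2+\rho^2\le1-d+\rho^2.
\]
Thus $d<\rho^2$, and $\hat z$ exists.

On the connected set $P\cup[z,\hat z]$ we have $V\le\beta+52\eta^2<\beta+\gamma$, so this set misses $\partial S\setminus G$. It also misses $\partial S\cap G$: in the round case that set is empty, and otherwise $P$ misses $G$. Since $P$ meets $S$, we conclude that $\hat z\in S\setminus G$.

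By \eqref{eq:norm}, some $q$ has $g_q(z)<-196\eta^2+\rho^2=-180\eta^2$. This mode lies in $Q_0=\{q:g_q(\xi)\le\rho\}$. Let $l_q$ be the first-order Taylor polynomial of $g_q$ at $\xi$. On $\B_\rho(\xi)$ we have $|l_q-g_q|\le8\eta^2$. Therefore
\[
\max_{z\in\overline P}\ \min_{q\in Q_0}l_q(z)\le-172\eta^2.
\]
The function $\sum_q\alpha_ql_q(z)$ is affine in $\alpha$ and in $z$, and $\overline P$ is compact and convex. By the minimax theorem, one mixture $\alpha$ on $Q_0$ has $\sum_q\alpha_ql_q\le-172\eta^2$ on all of $P$. Hence $\sum_q\alpha_qg_q\le-164\eta^2$ there. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:bal}}
We have $|A_{pq}|\le1$ and $|A_{pq}'|\le2$. The guide moves for a total time $T\le1/5$, and $A_{pq}'=0$ while it waits. For $p<q$,
\[
A_{pq}e_pe_q'+A_{qp}e_qe_p'=(A_{pq}-A_{qp})e_pe_q'+A_{qp}(e_pe_q)'.
\]
Integration by parts gives $Z=\sum_q(X_q+Y_q)$, where
\begin{align*}
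X_q&=\int_0^s\psi_qe_q'+e_q\sum_{p<q}A_{qp}e_p-\int_0^se_q\sum_{p<q}A_{qp}'e_p,\\
Y_q&=\tfrac12A_{qq}e_q^2-\tfrac12\int_0^sA_{qq}'e_q^2.
\end{align*}
The function $\psi_q$ is constant during a pulse of mode $q$. So a complete window $J$ with firing time $t$, once traversed, contributes $\tau\psi_q(t)-\int_J\psi_q\alpha_q$ to $\int\psi_qe_q'$.

\emph{The case $m\ge k$.} Here $\sum_q|e_q|\le k\tau\le\eta$, which gives (B1) and (B2). By \eqref{eq:small},
\begin{equation}\label{eq:psi}
-14\eta\le\psi_q(t)\le7\eta\quad\text{whenever }\alpha_q(t)>0.
\end{equation}
By \eqref{eq:rule}, traversed complete windows contribute at most $0$. At any $s$, at most one other window of $q$ has been entered. It contributes at most $7\eta\tau+14\eta\tau$. Hence $\sum_q\int_0^s\psi_qe_q'\le21\eta^2$. Since
\[
\textstyle\sum_{p<q}|e_pe_q|+\frac12\sum_qe_q^2\le\frac12\eta^2,
\]
the remaining terms of $Z$ sum to at most $\frac12\eta^2(1+\frac25)$. This proves (B3).

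\emph{The case $m\ge C_0\sqrt{k\log(1/\tau)}$.} As $\tau\le1/14$, a large $C_0$ ensures $m\ge16$ and $m^2\ge k$. Below, $c$ and $C$ are positive absolute constants. We choose the schedule at random, one mode after another.

Condition on the modes $p<q$. In each window of $q$, give the firing time the density $\alpha_q/\tau$. In an incomplete window, the remaining probability is that of not firing. For every fixed guide time $t$, both $e_q(t)$ and $X_q(t)$ then have conditional mean zero.

We still have to couple the windows of $q$. Let $\zeta_j$ be the value of $\psi_q$ at the firing time of the $j$th complete window, minus its mean. Couple $\zeta_j$ countermonotonically with $\zeta_1+\dots+\zeta_{j-1}$. That is, make one a nondecreasing and the other a nonincreasing function of the same uniform variable. The oscillation of such a sum is at most the larger of the two oscillations. So whenever \eqref{eq:psi} holds, every partial sum has oscillation at most $21\eta$. Having mean zero, it is at most $21\eta$ in absolute value. The incomplete window is sampled independently.

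Let $v_q=(1,f_q(\xi),\nabla g_q(\xi))$, so that $\|v_q\|,\|\dot v_q\|\le2$. As functions of guide time, define
\[
\textstyle H_q=\sum_{p\le q}e_pv_p,\qquad \tilde H_q=\sum_{p\le q}e_p\dot v_p.
\]
Let $\Omega_q$ be the event that $\sup_t\|H_q\|\le\eta$ and $\int_0^T\|\tilde H_q\|\le\eta/5$. It depends only on the first $q$ modes. On $\Omega_{q-1}$, \eqref{eq:psi} holds. The two inner sums in $X_q$ are bounded by $\|H_{q-1}\|$ and by $\|H_{q-1}\|+\|\tilde H_{q-1}\|$. Hence $|X_q(t)|\le C\tau\eta$ on $\Omega_{q-1}$.

For fixed $t$, the sequences $H_q(t)$, $\tilde H_q(t)$ and $\sum_{p\le q}X_p(t)1_{\Omega_{p-1}}$ are therefore martingales in $q$. Their increments are bounded by $2\tau$, $2\tau$ and $C\tau\eta$. We use~\cite[Theorem 3.5]{Pin}: a martingale $N_q$ in a Euclidean space, with $N_0=0$ and increments of norm at most $b$, satisfies
\[
\Pr\Big(\max_{q\le k}\|N_q\|\ge r\Big)\le2e^{-r^2/(2kb^2)}.
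\]
Take a grid on $[0,T]$ with $O(\tau^{-2})$ points and mesh at most $\delta=\tau^2/20$. Consider three events.
\begin{itemize}
\item At all grid points, $\max_q\|H_q\|\le\eta/2$ and $\sum_qX_q1_{\Omega_{q-1}}\le\eta^2$. This fails with probability at most $C\tau^{-2}e^{-cm^2/k}$.
\item $\int_0^T\max_q\|\tilde H_q\|\le\eta/5$. The integrand has mean at most $C\tau\sqrt k$, so this fails with probability at most $C\sqrt k/m$.
\item Firing times of different modes are more than $\delta$ apart. The expected number of violating pairs is at most
\[
\tau^{-2}\iint_{|t-t'|\le\delta}\sum_{p<q}\alpha_p(t)\alpha_q(t')\le\frac{2\delta T}{\tau^2}\le\frac1{50}.
\]
\end{itemize}
For large $C_0$, all three hold with positive probability. Fix such a schedule.

Between adjacent grid points at most one mode fires, and it fires at most twice. So $\int\sum_q|e_q'|\le3\tau$ on that part of the joint run. Each $H_q$ changes there by at most $2(3\tau+k\tau\delta)\le8\tau\le\eta/2$, where we used $k\delta\le\eta^2\le1$. Thus all $\Omega_q$ hold, and so do (B1) and (B2).

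At grid points, $Z\le\eta^2+k\tau^2\le2\eta^2$. By \eqref{eq:small} and (B1), $|Z'|\le13\eta\sum_q|e_q'|$. So $Z$ changes by at most $39\eta\tau\le3\eta^2$ between grid points. This proves (B3). \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:track}}
By (B1), the plant runs for a total time of at most $T+\eta<0.28$. So the joint run has length at most $0.48$, and both $x$ and $\xi$ stay in $\B_{0.28}(x(0))$, where \eqref{eq:bounds} applies.

Put $w=x-\xi-E$. While the plant runs mode $q$, we have $w'=f_q(x)-f_q(\xi)$, so $\|w'\|\le\|w\|+\eta$. While the guide moves, $w'=-\sum_qe_q(f_q(\xi))'$. By (B2) and Gronwall's inequality,
\[
\|w\|+\eta\le2.2\,e^{0.28}\eta\le3\eta.
\]
Hence $\|x-\xi\|\le3\eta$, $\|w\|\le2\eta$ and $\int\|w'\|\le1.04\eta$.

Taylor's formula gives
\[
g_q(x)=g_q(\xi)+\langle\nabla g_q(\xi),E+w\rangle+r_q,\qquad|r_q|\le4.5\eta^2.
\]
The remainders contribute at most $0.48\cdot4.5\eta^2=2.16\eta^2$ to $R$. After integration by parts, the terms in $w$ contribute
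\[
\langle F,w\rangle-\int_0^s\langle F,w'\rangle-\int_0^s\Big\langle\sum\nolimits_qe_q(\nabla g_q(\xi))',w\Big\rangle.
\]
By (B1) and (B2), this is at most $(2+1.04+0.4)\eta^2$. What is left of $R$ is $Z$. Thus $R\le Z+5.6\eta^2\le28\eta^2$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:main}}
Use a balanced schedule in every cycle. Consider a cycle that starts at a true state $x_0\in W\setminus G^*$, and follow it until it ends or the plant enters $G^*$. Let $U$ be $V(x)-V(x_0)$ plus $\epsilon/\lambda$ times the time for which the plant has run. Along the joint run, $U'=\sum_qu_qg_q(x)$. Therefore
\begin{equation}\label{eq:U}
U(s)=R(s)+\int_0^s\sum\nolimits_q\alpha_qg_q(x).
\end{equation}

We claim that the integrand is at most $-160\eta^2$ whenever the guide moves. The firing times and the steps cut the guide's motion into finitely many intervals, and we use induction over them.

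Up to the start of such an interval, \eqref{eq:U}, the induction hypothesis and Lemma~\ref{lem:track} give $U\le28\eta^2$. So $V(x)\le\beta+28\eta^2<\beta+\gamma$. The plant has met neither $\partial S\setminus G$ nor $G^*$, and hence lies in $S\setminus G^*$. Let $\xi_0$ be the guide's position at the start of the current step. Then $\|x-\xi_0\|\le3\eta+\eta$, so $x\in K(\xi_0)$. The plant waits throughout the interval, and Lemma~\ref{lem:mix} proves the claim.

It follows that $U\le28\eta^2$ on the joint run. Suppose the run ends without a visit to $G^*$. The same reasoning gives $x\in K(\xi(T))$, so the guide did not stop because $K$ was empty. Two cases remain.
\begin{itemize}
\item The guide ran until $T=1/5$. By \eqref{eq:U}, the final value of $U$ is at most $28\eta^2-32\eta^2$.
\item There is a fast mode $q$, which is held for time $8m\tau=8\eta$. The plant stays in $\B_1(x_0)$, as $0.28+8\eta<1$. After time $t\le8\eta$ in this mode, $g_q(x)\le-11\eta+3\eta+t\le0$. So $U$ does not increase, and it drops by at least $32\eta^2$ in total.
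\end{itemize}

Thus $U\le28\eta^2$ until the cycle ends or $G^*$ is reached, and the plant stays in $S$ until then. A cycle that misses $G^*$ ends with $U<0$. Its word is therefore nonempty, and it ends in $W\setminus G^*$, where the argument starts again.

Summing over cycles gives \eqref{eq:decay}. Every cycle that misses $G^*$ lasts at least $\tau$, and $V$ is bounded below on $S$. So $G^*$ is reached. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:low}}
Let the trace reach $G$ at time $T$ after $N$ switches. Then $z(T)\le1$, and \eqref{eq:z} gives
\begin{equation}\label{eq:cost}
T\ge\frac{\log2}{\epsilon},\qquad\int_0^T\|y\|^2\le64\epsilon T.
\end{equation}
In $S$, each mode moves $y$ monotonically with speed at least $1$. So $\int y^2\ge l^3/12$ on an interval of length $l$ without switches. By convexity,
\[
\frac{T^3}{12(N+1)^2}\le64\epsilon T.
\]
Hence $N+1\ge T/(28\sqrt\epsilon)\ge\epsilon^{-3/2}/41$. In particular $N\ge3$, and $\tau\le T/(N-1)\le56\sqrt\epsilon$. This is item 1.

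Now $2\tau<T$, and $[0,2\tau]$ contains an open interval of length $\tau$ without switches. So $|y(t)|\ge\tau/2$ for some $t\le2\tau$. Also $z(t)^2\ge4-8\epsilon t$. Therefore
\[
V(x(t))-2\ge\tau^2/8-8\epsilon\tau.
\]
The left side is at most $2\gamma$, and it is at most $0$ if $V$ never exceeds its initial value. Item 2 follows.

For the last assertion, put $\eta=352\sqrt\epsilon$ and suppose that some controller succeeds. We construct nested closed intervals $J_j$ of length $\eta e^{-j-1}/2$, starting with $J_0=[0,\eta/(2e)]$. The \emph{candidates} at stage $j$ are the traces from the states $(a,3/2)\in W$ with $a\in J_j$. We maintain two properties. The measurements before time $j$ are within $\eta$ of every candidate. Every candidate has avoided $G$ so far and has $z(j)\ge3/2$.

During $[j,j+1)$, report the exact state of one fixed candidate. All candidates receive the same modes, and they keep $z\ge\frac32e^{-\epsilon}>1$, so none enters $G$. Two candidates satisfy $|y-\tilde y|=e^t|a-\tilde a|\le\eta/2$. While both remain in $\B_3$, \eqref{eq:z} gives
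\[
|z-\tilde z|\le3\,|\log(z/\tilde z)|\le\tfrac{18}{64}\int_0^t|y-\tilde y|\le\eta/2.
\]
So the reports are admissible as long as all candidates are in $\B_3$. Since $S\subseteq int(\B_3)$ and the controller succeeds, they all remain in $S$.

Consider the leftmost and the rightmost subinterval of $J_j$ of length $|J_j|/e$. They are at least $|J_j|/4$ apart. Candidates from opposite ones thus have $|y-\tilde y|\ge\eta/(8e)$ on $[j,j+1]$. By the triangle inequality, in one of the two subintervals every candidate has
\[
\|y\|_{L^2[j,j+1]}\ge\eta/(16e)\ge8\sqrt\epsilon.
\]
Take this one as $J_{j+1}$. By \eqref{eq:z}, its candidates have $z(j+1)\ge z(j)$. The trace from the common point of all $J_j$ has admissible measurements and never reaches $G$, a contradiction. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:modes}}
With $T$ and $N$ as before, \eqref{eq:cost} again holds. Each coordinate obeys $\dot y_i=-y_i+c_i$, where $c_i$ is piecewise constant and $|c_i|\ge1/k$. On an interval of length $l$ where $c_i$ is constant, minimizing over the initial value gives
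\[
\int y_i^2\ge\chi(l)/k^2,\qquad\chi(l)=l-2\tanh(l/2).
\]
The function $\chi$ is convex on $[0,\infty)$, vanishes at $0$, and satisfies $\chi(l)\ge l^3/14$ on $[0,1]$.

Each switch changes two of the $c_i$. Over all coordinates there are thus $k+2N$ such maximal intervals, of mean length $L=kT/(k+2N)$. Jensen's inequality and \eqref{eq:cost} give
\[
\chi(L)/L\le64k\epsilon<1/14.
\]
As $\chi(l)/l$ is increasing, $L\le1$, and then $L\le30\sqrt{k\epsilon}$. From $k+2N\ge kT$ and $T>1000$ we get $N\ge k+3$, that is, $3(N-1)\ge k+2N$. Hence
\[
\tau\le T/(N-1)\le3L/k\le90\sqrt{\epsilon/k}.
\]
This completes the proof. \hfill$\square$

\end{document}
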